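# A sharp Pearson inequality for scenario generation along covariance columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Several closed form scenario generators mix centred univariate laws on lines through the mean. We study how much kurtosis this structure requires when the marginals are skewed. Every such mixture, with any number of lines, satisfies $\bar K\ge(1+|\bar S|)^2/(1+\rho)$, where $\bar S$ and $\bar K$ are the average marginal skewness and kurtosis and $\rho^2<1$ is the average entry of the correlation matrix. This follows from an explicit sharp bound $\bar K\ge\kappa(\bar S,\rho)$, which exceeds Pearson's bound whenever $\bar S\ne0$. For $n$ assets with common correlation $r\in[0,1)$, skewness $S$, and kurtosis $K$, it gives the exact threshold in high dimension. If $K>\kappa(S,\sqrt r)$, then for all large $n$ some covariance factor yields $2n+1$ scenarios with positive weights that match the target exactly, whereas if $K<\kappa(S,\sqrt r)$ none does. For uncorrelated assets the threshold is $(1+|S|)^2$. In fixed dimension, a skewed target of this form that lies on the bound admits a valid factor if and only if a corresponding symmetric block design exists. Finally, the loss is caused by the lines. For large $n$, each skewed target of this form that satisfies Pearson's inequality strictly is matched by $n+4$ freely placed scenarios.

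## 1. Introduction

A scenario set for a stochastic program is often required to reproduce a mean, a covariance matrix, and the skewness and kurtosis of each marginal. The generalised unscented transform of Ebeigbe et al. (2025), called GenUT below, does this with $2n+1$ points for $n$ assets. It puts one point at the mean and two along each column of a covariance factor. The generator of Ponomareva et al. (2015), called PRD, has a similar geometry and matches aggregated moments. Either can return negative weights.

Contreras (2026) showed that rotating the factor usually removes this defect. The analysis applies Pearson's inequality $K\ge1+S^2$ to each column. For two assets with symmetric marginals, rotation essentially reaches that bound, but one skewed two asset target is shown to be attainable by a distribution and by no rotation.

Such a failure might be peculiar to two assets, where there is only one angle to choose. With $n$ assets there are $n(n-1)/2$ angles and only $2n$ higher moments, and a generator could also use more than $n$ lines. We ask whether this freedom recovers Pearson's bound and, if not, which inequality takes its place.

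Take independent Poisson demands with a common mean as an example. When the mean is $1/4$, no rotation and no number of additional lines can match their moments for $n\ge13$. The same happens in high enough dimension for every mean below one. For every mean above one, a suitable factor exists in all large dimensions.

The reason is that Pearson's inequality applies twice. A coordinate of a scenario is the product of a displacement and an entry of a column. The displacement has mean zero by construction. When the assets are weakly correlated, the entries of a typical column must also average nearly zero. If the two have skewness $t$ and $s$, their product has skewness $S=st$ and kurtosis at least
$$(1+t^2)(1+s^2)\ge(1+|S|)^2 .$$

We develop this observation into four results. First, we prove a sharp inequality for every correlation matrix and any number of lines (Theorem 2). Its violation certifies that no rotation search can succeed. The other results concern equicorrelated assets with common marginal moments. Second, a factor attains equality at a skewed target exactly when a symmetric block design with prescribed parameters exists (Theorem 3). Third, every kurtosis strictly above the limiting bound is matched exactly by $2n+1$ column scenarios in all large dimensions (Theorem 5). Fourth, about half as many scenarios, placed off the lines, match every skewed target strictly inside Pearson's region once $n$ is large (Theorem 6).

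Section 2 discusses earlier work. Section 3 gives the inequality, Section 4 treats equicorrelated assets, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Related literature

Moment matching for scenario generation goes back to Høyland and Wallace (2001). Contreras et al. (2018) derived probabilities that avoid negative weights in PRD when this is possible. The estimator of Stojanovski and Savransky (2021) needs normalised kurtosis of at least $n+S^2$ to keep its centre weight nonnegative. Minnozzi and Sagliano (2026) drop the column structure and optimise points and weights numerically, often obtaining smaller rules.

The closest work is Contreras (2026), from which we take the component viewpoint and the feasibility condition for a fixed factor. Its existence results over all rotations for GenUT concern two assets, and an unsuccessful search in higher dimension is left inconclusive.

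Refinements of the inequality of Pearson (1916) are known for classes of univariate laws, such as unimodal ones (Rohatgi and Székely, 1989; Klaassen and van Es, 2023). The restriction studied here is multivariate and imposes nothing on a single marginal.

Orthogonal matrices with two distinct entries arise from symmetric designs (Banica et al., 2012). We show that a moment problem forces this structure. Nearly flat orthogonal matrices, which correspond to $S=r=0$, were studied by Jaming and Matolcsi (2015) and constructed in all large orders by Alexeev et al. (2025).

Our existence proof needs skewed rows with exactly prescribed moments, and its auxiliary construction borrows several ideas. It uses the spreads of Dillon (1974) and a block assembly in the manner of Wallis (1971). It also packs Fourier supports by a hypergraph matching, an idea we recall from work on flat polynomials (OpenAI, 2026).

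## 3. Line mixtures and their minimum kurtosis

We centre and rescale the assets, so that the mean is zero and $\Sigma$ is a positive definite correlation matrix of order $n\ge2$. The marginal skewness and raw kurtosis are $S_j$ and $K_j$. We write $L^{\circ k}$ for an entrywise power, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^\top$.

A random variable is *standardised* if it has mean zero, variance one, and a finite fourth moment. One with skewness $S$ and kurtosis $K$ exists if and only if $K\ge1+S^2$, with equality exactly for two point laws. It can always be chosen with only two nonzero values (Contreras, 2026, Lemma 1).

### 3.1. Line mixtures and admissible factors

A *line mixture* is a random vector equal to $T_i\ell_i$ with probability $\pi_i>0$, for finitely many $i$, where $\ell_i\in\mathbb R^n$ and $T_i$ is standardised. The choice $\ell_i=0$ gives an atom at the mean. Every valid GenUT or PRD scenario set is a line mixture.

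A *factor* is a square matrix $L$ with $LL^\top=\Sigma$. We call it *admissible* if there are $u,w\in\mathbb R^n$ such that
$$L^{\circ3}u=(S_j)_j,\qquad L^{\circ4}w=(K_j)_j,\qquad d_i=w_i-u_i^2>0,\qquad F=\sum_i\frac1{d_i}\le1. \tag{1}$$
In that case, let $\pi_i=1/d_i$ and $\ell_i=\sqrt{d_i}\,L_i$, where $L_i$ is column $i$. Let $T_i$ be the standardised two point variable with skewness $u_i/\sqrt{d_i}$, and put mass $1-F$ at the origin. This is the GenUT distribution, and it matches the target on at most $2n+1$ points.

An admissible factor is *feasible* in the sense of Contreras (2026) if $L^{\circ3}$ and $L^{\circ4}$ are also nonsingular, so that $u$ and $w$ are unique.

### 3.2. The threshold function

For $0\le\rho<1$, define
$$\varphi_\rho(s)=\frac{1-2\rho s+s^2}{1-\rho^2},\qquad \kappa(S,\rho)=\inf_{s>0}\Big(1+\frac{S^2}{s^2}\Big)\varphi_\rho(s). \tag{2}$$
For a variable whose first three moments are $\rho,1,s$, Pearson's inequality says that the fourth moment is at least $\varphi_\rho(s)$.

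**Lemma 1.** *The function $\kappa$ is continuous in $\rho$, and $\kappa(0,\rho)=1$. Moreover:*

*(a) $\kappa(S,\rho)\ge(1+|S|)^2/(1+\rho)$, with equality if $\rho=0$ or $|S|=1$.*

*(b) If $S\ne0$ and $\rho>0$, the infimum is attained at the unique $s\in(\rho,1/\rho)$ with $S^2=s^3(s-\rho)/(1-\rho s)$.*

*(c) If $S\ne0$, then $\kappa(S,\rho)>1+S^2$.*

*Proof.* The ratio $\varphi_{\rho'}/\varphi_\rho$ tends to one uniformly as $\rho'\to\rho$, which gives continuity.

For (a), we have $\varphi_\rho(s)\ge(1+s^2)/(1+\rho)$, with equality if $\rho=0$ or $s=1$. Also $(1+S^2/s^2)(1+s^2)$ has infimum $(1+|S|)^2$, approached as $s^2\to|S|$.

For (b), the derivative of the objective has the sign of $s^3(s-\rho)-S^2(1-\rho s)$. This expression is negative on $(0,\rho]$, increasing afterwards, and positive at $1/\rho$.

Finally,
$$\varphi_\rho(s)=1+\frac{(s-\rho)^2}{1-\rho^2}=s^2+\frac{(1-\rho s)^2}{1-\rho^2}.$$
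This gives $\kappa(0,\rho)=1$, and evaluation at the minimiser gives (c). ∎

For $S>0$ and $\rho>0$, take $s$ from part (b) and set
$$g=\frac{s-\rho}{1-\rho^2}>0,\qquad h=\frac{1-\rho s}{1-\rho^2}>0.$$
Substitution gives
$$g\rho+h=1,\qquad g+h\rho=s,\qquad gs+h=\varphi_\rho(s),\qquad \frac{S^2}{s^2}=\frac{gs}h. \tag{3}$$

Let $a$ and $-b$ be the roots of $x^2=gx+h$. Then $a>b>0$, and $-b<\rho<a$ because $\rho^2<g\rho+h$. Let $\xi_*$ equal $a$ with probability
$$\theta(S,\rho)=\frac{\rho+b}{a+b}$$
and $-b$ otherwise. By (3), its first four moments are $\rho,1,s,\varphi_\rho(s)$.

As $S$ increases from $0$ to $\infty$, both $s$ and the skewness of $\xi_*$ increase, while $(a,b)$ moves from $(1,1)$ to $(1/\rho,0)$. Hence $\theta$ decreases continuously and strictly from $(1+\rho)/2$ to $\rho^2$.

### 3.3. The inequality

**Theorem 2.** *Let $\lambda\in\mathbb R^n$ have at least two nonzero entries and satisfy $\sum_j|\lambda_j|=1$. Put*
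$$\bar S=\sum_j\lambda_jS_j,\qquad \bar K=\sum_j|\lambda_j|K_j,\qquad \rho=\sqrt{\lambda^\top\Sigma\lambda}\in(0,1).$$
*If a line mixture matches the target, then*
$$\bar K\ \ge\ \kappa(\bar S,\rho)\ \ge\ \frac{(1+|\bar S|)^2}{1+\rho}. \tag{4}$$
*If $\lambda=\mathbf 1/n$, $\bar S>0$, and $\bar K=\kappa(\bar S,\rho)$, then for every $i$ the entries of $\ell_i$ or of $-\ell_i$ have the empirical law of $\xi_*$.*

The number $\rho$ is the volatility of the portfolio $\lambda$ of standardised assets. The restriction is therefore strong when a portfolio of skewed assets diversifies well. Any $\lambda$ that violates (4) excludes all factors at once. The theorem also bounds the objective $F$ that rotated moment matching minimises.

**Corollary 1.** *Every solution of (1) satisfies $F\ge\big(\sqrt{(1+\rho)\bar K}-|\bar S|\big)^{-2}$.*

*Proof.* Remove the centre, divide the probabilities by $F$, and multiply the points by $\sqrt F$. The resulting line mixture has covariance $\Sigma$, skewness $\sqrt F S_j$, and kurtosis $FK_j$. By (4), $\sqrt{F(1+\rho)\bar K}\ge1+\sqrt F\,|\bar S|$. ∎

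## 4. The case of equicorrelated assets

For $0\le r<1$, the *target $(r,S,K)$* has $\Sigma=(1-r)I+rJ$, $S_j=S$, and $K_j=K$. The portfolio $\mathbf 1/n$ has volatility
$$\rho_n=\sqrt{r+(1-r)/n}.$$
This target is attainable by some distribution whenever $K\ge1+S^2$. It suffices to use identical coordinates with probability $r$ and independent coordinates otherwise.

### 4.1. Equality and block designs

A *symmetric $(n,k)$ design* is an $n\times n$ matrix of zeros and ones with $k$ ones in each column, in which any two columns have inner product $k(k-1)/(n-1)$.

**Theorem 3.** *Let $n\ge2$, $0\le r<1$, $S>0$, $K=\kappa(S,\rho_n)$, and $k=n\,\theta(S,\rho_n)$. The following are equivalent.*

*(i) The target $(r,S,K)$ has an admissible factor.*

*(ii) It has a feasible factor.*

*(iii) The number $k$ is an integer and a symmetric $(n,k)$ design exists.*

For $r=0$, each integer $k$ with $1<k<(n+\sqrt n)/2$ corresponds to exactly one $S>0$. Projective planes of order $q$ are the designs with $n=q^2+q+1$ and $k=q+1$. Thus an explicit target with 111 uncorrelated assets has no feasible rotation because there is no plane of order ten (Lam et al., 1989). The analogous target with 157 assets has one if and only if there is a plane of order twelve.

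### 4.2. The threshold in high dimension

These arithmetic obstructions disappear in high dimension once the kurtosis has any fixed slack. The main step is to prescribe the third and fourth moments of every row of a factor.

**Proposition 4.** *Let $Z$ be standardised with $\mathbb EZ^3\ne0$, $\mathbb EZ^4\ne3$, and $\mathbb EZ^4>1+(\mathbb EZ^3)^2$. Let $0\le r<1$ and $Y=\sqrt r+\sqrt{1-r}\,Z$. There is $\eta>0$ such that the following hold for all large $n$.*

*(a) Whenever $|x_j-\mathbb EY^3|\le\eta$ and $|x'_j-\mathbb EY^4|\le\eta$ for all $j$, some factor of $(1-r)I+rJ$ satisfies $\sqrt n\,L^{\circ3}\mathbf 1=x$ and $nL^{\circ4}\mathbf 1=x'$.*

*(b) Some $n+1$ equiprobable points in $\mathbb R^n$ have mean zero, covariance $I$, and the skewness and kurtosis of $Z$ in every coordinate.*

**Theorem 5.** *Fix $0\le r<1$ and real numbers $S$ and $K$.*

*(a) If $K<\kappa(S,\sqrt r)$, then for all large $n$ no line mixture matches the target $(r,S,K)$.*

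*(b) If $K>\kappa(S,\sqrt r)$, there is $\eta>0$ such that, for all large $n$, every target with*
$$\Sigma=(1-r)I+rJ,\qquad |S_j-S|\le\eta|S|,\qquad |K_j-K|\le\eta K$$
*has an admissible factor with $F<1$. If $S\ne0$, almost every such target has a feasible factor.*

*(c) If $r=0$ and $K>(1+|S|)^2$, the infimum of $F$ over the solutions of (1) for the target $(0,S,K)$ tends to $(\sqrt K-|S|)^{-2}$ as $n\to\infty$.*

*Proof.* Part (a) follows from Theorem 2, the limit $\rho_n\to\sqrt r$, and the continuity of $\kappa$.

For (b), let $\rho=\sqrt r$. By (2), the pairs $(s,v)$ with
$$s>0,\qquad v>\varphi_\rho(s),\qquad K/v-S^2/s^2>1$$
form a nonempty open set. Each pair is $(\mathbb EY^3,\mathbb EY^4)$ for a variable $Z$ that satisfies Pearson's inequality strictly. Choose a pair off the two lines on which $\mathbb EZ^3=0$ or $\mathbb EZ^4=3$.

For small $\eta$, Proposition 4(a) applies with $x_j=sS_j/S$ and $x'_j=vK_j/K$, where we take $x_j=s$ if $S=0$. The vectors
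$$u=\sqrt n\,(S/s)\mathbf 1,\qquad w=n(K/v)\mathbf 1$$
then solve (1) with
$$F=(K/v-S^2/s^2)^{-1}<1. \tag{5}$$

For the second claim in (b), note that $\det L^{\circ3}\det L^{\circ4}$ is analytic on the two connected components of the set of factors. It is nonzero at $\Sigma^{1/2}$ by the Schur product theorem, and remains nonzero when a column is negated. The factors with nonsingular powers are therefore dense. Their image under $L\mapsto(L^{\circ3}u,L^{\circ4}w)$ is semialgebraic, and its closure contains the box of targets. The targets that it misses form a semialgebraic set with empty interior, which has measure zero.

For (c), Corollary 1 with $\rho=n^{-1/2}$ gives the lower bound. For the upper bound, let $(s,v)$ approach $(s_0,1+s_0^2)$ in (5), where $s_0^2=|S|/(\sqrt K-|S|)$. ∎

*Remark 1.* At the endpoints $s=\rho_n$ and $s=1/\rho_n$, the objective in (2) with $\rho=\rho_n$ equals $1+S^2/\rho_n^2$ and $S^2+1/\rho_n^2$. The first value is the kurtosis at which the PRD interval of Contreras (2026) becomes empty. For $r=0$, the second is the requirement $n+S^2$ of the identity factor. For uncorrelated skewed assets both grow linearly in $n$, while the interior minimum stays bounded.

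### 4.3. Scenarios off the lines

**Theorem 6.** *Fix $0\le r<1$, $S\ne0$, and $K>1+S^2$. For all large $n$, a distribution on at most $n+4$ points matches the target $(r,S,K)$. If $r=0$ and $K\ne3$, then $n+1$ equiprobable points suffice.*

*Proof.* The last claim is Proposition 4(b). In general, choose $\pi\in(0,1]$ with $\pi(K-S^2)>1$ and $\pi K\ne3$. Take $n+1$ points that match $(0,\sqrt\pi S,\pi K)$, divide them by $\sqrt\pi$, give them total probability $\pi$, and put the remaining mass at the origin. This matches $(0,S,K)$.

Now mix this law, with weights $1-r$ and $r$, with the law of $T\mathbf 1$, where $T$ is standardised with skewness $S$, kurtosis $K$, and two nonzero values. ∎

A nonsingular covariance matrix needs at least $n+1$ points. When $1+S^2<K<\kappa(S,\sqrt r)$ and $n$ is large, an almost minimal scenario set therefore succeeds where line mixtures of every size fail.

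### 4.4. Examples

For unit skewness, $\kappa(1,\rho)=4/(1+\rho)$, compared with Pearson's value $2$. Contreras (2026) excludes all rotations for the target $(0,1,5/2)$ when $n=2$. Inequality (4) does not detect that case, but it excludes all line mixtures for every $n\ge3$.

A Poisson law has $K=3+S^2$, where $S^{-2}$ is its mean. Thus $K-(1+S)^2=2(1-S)$, which gives the transition at mean one described in the introduction. At mean $1/4$, inequality (4) requires $7(1+n^{-1/2})\ge9$, and this fails for $n\ge13$.

The Fano plane gives an optimal factor for seven uncorrelated assets with $S\approx1.816$ and $K\approx5.870$. At this skewness, Pearson's bound is about $4.298$ and the identity factor needs about $10.298$.

## 5. Conclusion

Generators built from centred components on lines need more kurtosis than Pearson's inequality demands of skewed marginals, and neither rotations nor extra lines remove the difference. For equicorrelated assets with common marginal moments, the requirement in high dimension is exactly $\kappa(S,\sqrt r)$. Inequality (4) can be checked before a rotation search. If it fails, the target can be preserved only by giving up the line structure.

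Our existence proofs give no practical bound on the dimension from which they apply. We claim no sufficiency for general correlation matrices, and Theorem 5 leaves the case $K=\kappa(S,\sqrt r)$ undecided.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1. The inequality

*Proof of Theorem 2.* Changing the signs of assets, we may assume $\lambda\ge0$. Negating the whole vector, we may assume $\bar S\ge0$. If $\bar S=0$, the claim is $\bar K\ge1$, so let $\bar S>0$.

Replace $(T_i,\ell_i)$ by its negative where necessary, so that $t_i=\mathbb ET_i^3\ge0$. Let $\xi_i$ equal entry $j$ of $\ell_i$ with probability $\lambda_j$. The moment conditions and Pearson's inequality for $T_i$ give
$$\begin{gathered}
\sum_i\pi_i\mathbb E\xi_i^2=1,\qquad \sum_i\pi_i(\mathbb E\xi_i)^2=\rho^2,\\
\sum_i\pi_it_i\mathbb E\xi_i^3=\bar S,\qquad \sum_i\pi_i(1+t_i^2)\mathbb E\xi_i^4\le\bar K.
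\end{gathered} \tag{6}$$

Take $s,g,h$ from Section 3.2 for $(\bar S,\rho)$. Write $\varphi=\varphi_\rho(s)$ and $t=\bar S/s$, and define
$$z=\frac{t^2}{1+t^2},\qquad \alpha=\varphi\sqrt{\frac g{hs}},\qquad \gamma=\frac{\varphi g}\rho,\qquad \nu=\frac{\alpha^2}\gamma=\frac{\varphi\rho}{hs}.$$
By (3),
$$z=\frac{gs}\varphi,\qquad 1-z=\frac h\varphi,\qquad 1+\nu z=\frac1h,\qquad \alpha\bar S=\alpha^2z+\gamma\rho^2=\varphi t^2. \tag{7}$$

Consider
$$\Psi(y)=2\sqrt{\frac{\varphi}{(1-y)(1+\nu y)}}-\alpha^2y,\qquad 0\le y<1.$$
The first term has a strictly convex logarithm, so $\Psi$ is strictly convex. By (7) and (3),
$$\Psi'(z)=\varphi\Big(\frac\varphi h-\frac{\varphi\rho}s\Big)-\alpha^2=\frac{\varphi^2(s-\rho h)}{hs}-\alpha^2=0.$$
Hence $z$ is the unique minimiser, and $\Psi(z)=2\varphi-\alpha^2z$.

For each component, put $z_i=t_i^2/(1+t_i^2)$ and $c_i=\sqrt{\varphi/(1+\nu z_i)}$. Expanding the squares gives the identity
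$$\begin{aligned}
&\mathbb E\Big(\frac{\xi_i^2}{\sqrt{1-z_i}}-\alpha\sqrt{z_i}\,\xi_i-c_i\Big)^2+\gamma\Big(\mathbb E\xi_i-\frac{\alpha c_i\sqrt{z_i}}\gamma\Big)^2\\
&\qquad=(1+t_i^2)\mathbb E\xi_i^4-2\alpha t_i\mathbb E\xi_i^3-\Psi(z_i)\mathbb E\xi_i^2+\gamma(\mathbb E\xi_i)^2+\varphi .
\end{aligned} \tag{8}$$
The left side is nonnegative and $\Psi(z_i)\ge\Psi(z)$. Summing with weights $\pi_i$ and using (6) and (7), we obtain
$$\bar K\ge2\alpha\bar S+\varphi-\alpha^2z-\gamma\rho^2=\varphi(1+t^2)=\kappa(\bar S,\rho).$$
Lemma 1(a) gives the second inequality in (4).

Suppose that $\bar K=\kappa(\bar S,\rho)$. Then, for every $i$, both squares in (8) vanish and $(\Psi(z_i)-\Psi(z))\mathbb E\xi_i^2=0$. Since $c_i>0$, the first square forces $\mathbb E\xi_i^2>0$, and so $z_i=z$. By (7), the vanishing of the squares now reads $\xi_i^2=g\xi_i+h$ and $\mathbb E\xi_i=\rho$. Thus $\xi_i$ has the law of $\xi_*$. ∎

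### A.2. Block designs

*Proof of Theorem 3.* Write $\rho=\rho_n$, and note that $1<k<n$. A vector whose entries have the empirical law of $\xi_*$ exists only if $k$ is an integer. It then has the form $\ell_i=(a+b)B_i-b\mathbf 1$, where $B_i$ has $k$ ones and $n-k$ zeros, and it satisfies $\mathbf 1^\top\ell_i=n\rho$. We have
$$\Sigma^{-1}=\frac{I-J/n}{1-r}+\frac J{n^2\rho^2},\qquad (a+b)^2\,\frac{k(n-k)}{n^2}=1-\rho^2=\frac{(1-r)(n-1)}n,$$
where the second formula is the variance of $\xi_*$. Consequently, for two such vectors,
$$\ell_i^\top\Sigma^{-1}\ell_{i'}=1+\frac{(n-1)(nB_i^\top B_{i'}-k^2)}{k(n-k)}. \tag{9}$$
This equals $n$ when $i=i'$. It vanishes exactly when $B_i^\top B_{i'}=k(k-1)/(n-1)$.

Assume (i). By the equality case of Theorem 2, the columns of $L$ are nonzero multiples of such vectors. Since $L$ is square, $L^\top\Sigma^{-1}L=I$, and (9) gives (iii).

Assume (iii), let $B$ be the design, and set $L=((a+b)B-bJ)/\sqrt n$. By (9), $L^\top\Sigma^{-1}L=I$, so $L$ is a factor. Its rows have norm one and $a>b$, so every row of $B$ also has $k$ ones. Therefore
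$$\sqrt n\,L^{\circ3}\mathbf 1=s\mathbf 1,\qquad nL^{\circ4}\mathbf 1=\varphi_\rho(s)\mathbf 1.$$
With $t=S/s$, the vectors $u=\sqrt n\,t\mathbf 1$ and $w=n(1+t^2)\mathbf 1$ solve (1) with $d_i=n$.

The matrix $B$ is nonsingular because $k>k(k-1)/(n-1)\geq 0$, and it preserves $\mathbf 1^\perp$. On that subspace, both entrywise powers act as nonzero multiples of $B$. Their eigenvalues at $\mathbf 1$ are positive, so both are nonsingular. This proves (ii), which implies (i). ∎

### A.3. Orthogonal matrices with nearly independent rows

Proposition 4 is proved in two stages. We first obtain approximate moments, and then make them exact by rotating small groups of rows. Throughout, a row of a matrix is regarded as a random variable under a uniformly chosen column.

**Lemma 7.** *Let $Z_{11}$ and $Z_{13}$ be standardised, and let $\varepsilon>0$. For all large $n$ there are an orthogonal matrix $Q$ of order $n$ and a partition of its rows into groups of sizes $m\in\{11,13\}$ such that:*

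*(i) $\|Q\mathbf 1\|_\infty\le2$ and $\|Q^\top\mathbf 1-\mathbf 1\|_\infty\le\varepsilon$.*

*(ii) In each group of size $m$, the mixed moments of order at most four of the rows of $\sqrt n\,Q$ are within $\varepsilon$ of those of $m$ independent copies of $Z_m$.*

We use three published results.

- A sequence of regular hypergraphs with fixed edge size, whose maximum codegree is negligible relative to the degree, has matchings that cover a proportion $1-o(1)$ of the vertices (Pippenger and Spencer, 1989).
- For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001).
- A function with Lipschitz constant one on the unit sphere of $\mathbb R^\Delta$ exceeds its mean by $y$ with probability at most $2e^{-c\Delta y^2}$, where $c>0$ is absolute (Ledoux, 2001).

*Proof.* **Step 1. A two valued function with Fourier coefficients of one size.** Let $q\ge4$ be a power of two and let $C$ be a nonempty proper subset of $\mathbb F_q$. Let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and fix $z_0$ with $\operatorname{Tr}z_0=1$. In the group $V=\mathbb F_q\times\ker\operatorname{Tr}$, the set
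$$\Omega=\{(y,z):y/(z+z_0)\in C\}$$
has density $|C|/q$. The Fourier coefficient of its indicator at the character $(-1)^{\operatorname{Tr}(\alpha y+\beta z)}$ is
$$\pm\frac1q\sum_{c\in C}\ \mathbb E_{z':\operatorname{Tr}z'=1}(-1)^{\operatorname{Tr}((\alpha c+\beta)z')}.$$

The inner mean is $1$ if $\alpha c+\beta=0$, is $-1$ if $\alpha c+\beta=1$, and is zero otherwise. When $\alpha\ne0$, each of these two equations has one solution $c\in\mathbb F_q$. When $\alpha=0$, the character is nontrivial only if $\beta\notin\{0,1\}$. Every nontrivial coefficient is therefore $0$ or $\pm1/q$, and the standardised indicator of $\Omega$ is
$$f=|\mathcal A|^{-1/2}\sum_{\chi\in\mathcal A}\epsilon_\chi\chi,\qquad \epsilon_\chi=\pm1,$$
for a set $\mathcal A$ of nontrivial characters.

The skewness $\sigma$ of $f$ ranges over a dense subset of $\mathbb R$ as $q$ and $C$ vary. Let $Z'$ be $f$ times an independent sign of mean $\tau\in[-1,1]$. Its skewness and kurtosis are $(\tau\sigma,1+\sigma^2)$, and these pairs are dense in Pearson's region. Fix $q,C,\tau$ so that replacing $Z_{11}$ by $Z'$ changes the moments in (ii) by less than $\varepsilon/2$.

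**Step 2. A partial isometry of nearly full rank.** Let $\nu\to\infty$. Form a hypergraph on the nontrivial characters of $\mathbb F_2^\nu$ whose edges are the sets $\{\chi\circ\psi:\chi\in\mathcal A\}$, for surjective linear maps $\psi:\mathbb F_2^\nu\to V$. The general linear group preserves the edges and is doubly transitive on the vertices. Hence the hypergraph is regular, and the ratio of codegree to degree is $(|\mathcal A|-1)/(2^\nu-2)$. The matching theorem gives maps $\psi_1,\dots,\psi_H$ with disjoint edges and $H|\mathcal A|/2^\nu\to1$.

Let $U_i$ be the $2^\nu\times|\mathcal A|$ matrix with entries $2^{-\nu/2}\chi(\psi_ix)$, and let $\mathcal E=\operatorname{diag}(\epsilon_\chi)$. Then $U_i^\top U_j=\delta_{ij}I$, $U_i^\top\mathbf 1=0$, and
$$(U_j\mathcal EU_i^\top)_{xy}=2^{-\nu}|\mathcal A|^{1/2}f(\psi_jx+\psi_iy). \tag{10}$$

Put $R=H2^\nu$. Let $p<R$ be an integer with $p/R\to1$, and let $H'=\lfloor p/2^\nu\rfloor$. Choose signs $\varsigma_1,\dots,\varsigma_{H'}$ whose average tends to $\tau$. Let $W$ be the $R\times p$ matrix with block $(i,j)$ equal to $\varsigma_jU_j\mathcal EU_i^\top$, for $i\le H$ and $j\le H'$, followed by fewer than $2^\nu$ zero columns. Then
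$$WW^\top=I_H\otimes\sum_{j\le H'}U_jU_j^\top,\qquad W\mathbf 1=0,\qquad W^\top\mathbf 1=0.$$
Thus $WW^\top$ is a projection with constant diagonal $H'|\mathcal A|/2^\nu\to1$. By (10) and $p|\mathcal A|/4^\nu\to1$, the rows of $\sqrt p\,W$ are uniformly bounded and share a law that tends to the law of $Z'$.

**Step 3. Passing to every large order.** Given $n$, take $\nu=\lfloor(\log n)^{1/3}\rfloor$. Then $\log R$ is of order $\nu$, and $R=n^{o(1)}$. Set
$$D=\lceil\log n/\log R\rceil+1,\qquad x=n^{1/D},$$
and let $p$ be the largest prime not exceeding $x$.

The integer $D$ is of order $\nu^2$, and $R^{1-2/D}<x\le R^{1-1/D}$. Hence $x/R\to1$ and $R/x\ge1+c/\nu$ for a constant $c>0$. The prime gap bound gives
$$1\ge p^D/n\ge1-Dx^{-0.475}=1-o(1/\nu).$$
In particular, $p$ meets the requirements of Step 2. The number $P=(p^D-1)/(p-1)$ is at least $p^D/x$, so
$$P-n/R\ge n^{1-o(1)}. \tag{11}$$

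Let $\omega$ generate $\mathbb F_{p^D}^{\times}$. Using the trace to $\mathbb F_p$, define linear forms $\phi_l(y)=\operatorname{Tr}(\omega^ly)$ for $1\le l\le P$. Any two of them are linearly independent. So are any 13 consecutive ones, once $D\ge13$. Linearly independent forms are independent uniform variables when $y$ is uniform.

Write $n=n_1R+n_2+n_3$, where $n_1$ and $n_2$ are multiples of 11, $0\le n_2<11R$, and $n_3\in\{0,13,\dots,130\}$. By (11), $n_1+n_2+n_3\le P$.

For $m=11,13$, choose uniformly bounded standardised functions $f_m$ on $\mathbb F_p$ whose third and fourth moments tend to those of $Z_m$. They are obtained from a law on at most three points by rounding its probabilities to multiples of $1/p$ and standardising again.

Identify the columns of $W$ with $\mathbb F_p$. Define an $n\times n$ matrix $M$ with $p^D$ columns indexed by $y\in\mathbb F_{p^D}$ and all other columns zero, using the following rows.

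- Each $l\le n_1$ supplies the $R$ rows $p^{-(D-1)/2}W_{i,\phi_l(y)}$, for $1\le i\le R$.
- Each of the next $n_2$ indices supplies the single row $p^{-D/2}f_{11}(\phi_l(y))$.
- Each of the next $n_3$ indices supplies the single row $p^{-D/2}f_{13}(\phi_l(y))$.

All rows have sum zero, so rows from different forms are orthogonal. Hence $MM^\top=\operatorname{diag}(I_{n_1}\otimes WW^\top,I)$ is a projection.

Group the rows of the first kind by fixing $i$ and taking 11 consecutive values of $l$. Group the other two kinds consecutively in elevens and thirteens. Within a group, the rows of $\sqrt n\,M$ are bounded and are independent on a proportion $p^D/n\to1$ of the columns. They therefore satisfy (ii) with error $\varepsilon/2+o(1)$.

**Step 4. Completion to an orthogonal matrix.** Let $\iota$ be the nonnegative unit vector that is constant on the first $n_1R$ coordinates and zero elsewhere. Since $M^\top\iota=0$ and $M\mathbf 1=0$, the matrix $M_1=M+\iota\mathbf 1^\top/\sqrt n$ is a partial isometry.

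Let $\Delta$ be the rank of the projection $I-M_1M_1^\top$. Its diagonal is $\Delta/(n_1R)$ on the first $n_1R$ coordinates and zero elsewhere. Step 2 gives $\Delta/n\to0$, while $\operatorname{rank}W\le p<R$ gives $\Delta\ge n_1-1=n^{1-o(1)}$.

Let $N$ be a uniformly random isometry from $\ker M_1$ onto $\ker M_1^\top$, extended by zero. Then $Q=M_1+N$ is orthogonal. Each nonzero row of $N$ is $\sqrt{\Delta/(n_1R)}$ times a uniform unit vector $v\in\ker M_1$. If $\Pi$ projects onto this kernel, then
$$\mathbb E\|v\|_4^4=\frac{3\sum_i\Pi_{ii}^2}{\Delta(\Delta+2)}\le\frac3\Delta .$$
By concentration, $\|v\|_4>3\Delta^{-1/4}$ has probability at most $2e^{-c\sqrt\Delta}$. A union bound over the rows gives a choice of $N$ with
$$\max_j\ n\sum_iN_{ji}^4\le\frac{81\,n\Delta}{(n_1R)^2}\to0.$$
Hölder's inequality now transfers (ii) from $M$ to $Q$.

Finally, $Q\mathbf 1=\sqrt n\,\iota$. The vector $Q^\top\mathbf 1$ equals $\sqrt{n_1R/n}\,\mathbf 1$ plus the sum of the last $n_2+n_3$ rows of $M$, and that sum is $O(R/\sqrt n)$ in each entry. This proves (i). ∎

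### A.4. Exact correction

Let $\mathcal G_m=\{G\in SO(m):G\mathbf 1=\mathbf 1\}$, and define $\Gamma(G)=(G^{\circ3}\mathbf 1,G^{\circ4}\mathbf 1)\in\mathbb R^{2m}$. Let $C$ be the cyclic shift with $C_{j,j+1}=1$.

**Lemma 8.** *For $m\in\{11,13\}$ and all small $\delta>0$, the differential of $\Gamma$ on $\mathcal G_m$ is surjective at $G_\delta=\exp(\delta(C-C^\top))$.*

*Proof.* Write $(G_\delta)_{jl}=e(l-j)$, with indices modulo $m$, and let $|i|$ denote the cyclic distance to zero. The exponential series gives $e(i)=O(\delta^{|i|})$ and
$$e(0)=1+O(\delta^2),\qquad e(\pm1)=\pm\delta+O(\delta^3),\qquad e(\pm2)=\tfrac12\delta^2+O(\delta^4).$$

Tangent vectors have the form $AG_\delta$, where $A^\top=-A$ and $A\mathbf 1=0$. For $k=2,3$, the derivative of $(G^{\circ(k+1)}\mathbf 1)_j$ in this direction is
$$(k+1)\sum_lA_{jl}\,c_k(l-j),\qquad\text{where } c_k(i)=\sum_le(l)^ke(l-i).$$
We have $c_k(i)=O(\delta^{|i|})$, and
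$$\begin{aligned}
c_3(\pm1)&=\mp\delta+O(\delta^3), & (c_2-c_3)(\pm1)&=\delta^2+O(\delta^3),\\
c_3(\pm2)&=\tfrac12\delta^2+O(\delta^4), & (c_2-c_3)(\pm2)&=\mp\delta^3+O(\delta^4).
\end{aligned}$$

Suppose that the differential is not surjective. Its image is invariant under cyclic shifts, so the complex annihilator of the image contains an eigenvector of the shift. Hence there are $\zeta$ with $\zeta^m=1$ and $(y,y')\ne0$ such that $c=yc_3+y'(c_2-c_3)$ satisfies
$$\sum_{j,l}A_{jl}\,\zeta^jc(l-j)=0$$
for every $A$ as above.

For $i=1,2$, take the skew symmetric matrix with $A_{0,4}=A_{4,4+i}=A_{4+i,0}=1$ and no entries outside this triangle. Two sides of the triangle have cyclic length at least four, so they contribute $O(\delta^4)$ to the coefficients of $y$ and $y'$. The remaining side contributes $\zeta^4(c(i)-\zeta^ic(-i))$. Thus $(y,y')$ lies in the kernel of
$$\begin{pmatrix}-(1+\zeta)\delta+O(\delta^3)&(1-\zeta)\delta^2+O(\delta^3)\\[2pt] \tfrac12(1-\zeta^2)\delta^2+O(\delta^4)&-(1+\zeta^2)\delta^3+O(\delta^4)\end{pmatrix}.$$
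The determinant is $\tfrac12(1+\zeta)^3\delta^4+O(\delta^5)$. Since $m$ is odd, $\zeta\ne-1$. For small $\delta$ the determinant is therefore nonzero for each of the finitely many $\zeta$, which is a contradiction. ∎

*Proof of Proposition 4.* Let $\gamma_3=\mathbb EZ^3$ and $\gamma_4=\mathbb EZ^4-3$. For $m=11,13$, the matrix $G_\delta$ is circulant, so $\Gamma(G_\delta)=(\alpha_m\mathbf 1,\beta_m\mathbf 1)$, where $\alpha_m,\beta_m\to1$ as $\delta\to0$. Fix $\delta$ so small that Lemma 8 applies and there are standardised variables $Z_m$ with third and fourth cumulants $\gamma_3/\alpha_m$ and $\gamma_4/\beta_m$. This is possible because $Z$ satisfies Pearson's inequality strictly.

Let $\mathbf Y_m$ have $m$ independent coordinates distributed as $\sqrt r+\sqrt{1-r}\,Z_m$. For $G\in\mathcal G_m$, let $\Phi_m(G)$ list the third and fourth moments of the coordinates of $G\mathbf Y_m$. The first four cumulants of coordinate $j$ are
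$$\sqrt r,\qquad 1-r,\qquad (1-r)^{3/2}\frac{\gamma_3}{\alpha_m}(G^{\circ3}\mathbf 1)_j,\qquad (1-r)^2\frac{\gamma_4}{\beta_m}(G^{\circ4}\mathbf 1)_j.$$
Since $\gamma_3\gamma_4\ne0$, the map $\Phi_m$ is an invertible affine function of $\Gamma$. Its value at $G_\delta$ is $y_m=(\mathbb EY^3\,\mathbf 1,\mathbb EY^4\,\mathbf 1)$. By Lemma 8, it has a continuous right inverse $\Theta_m$ on a cube $\|v-y_m\|_\infty\le2\eta$, with one $\eta>0$ for both values of $m$.

Suppose that $\tilde\Phi:\mathcal G_m\to\mathbb R^{2m}$ is continuous and uniformly within $\eta$ of $\Phi_m$, and let $\|y-y_m\|_\infty\le\eta$. The map
$$v\mapsto y+v-\tilde\Phi(\Theta_m(v))$$
sends the cube into itself. By Brouwer's theorem it has a fixed point, and so
$$\tilde\Phi(G)=y\quad\text{for some }G\in\mathcal G_m. \tag{12}$$

For (a), take $Q$ from Lemma 7 and put $L_0=\Sigma^{1/2}Q$. Then
$$\sqrt n\,L_0=\sqrt{1-r}\,\sqrt n\,Q+c_n\mathbf 1(Q^\top\mathbf 1)^\top,\qquad c_n=\rho_n-\sqrt{(1-r)/n}\to\sqrt r.$$
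In each group, the mixed moments up to order four of these rows are within $O(\varepsilon)+o(1)$ of those of $\mathbf Y_m$. Let $\tilde\Phi(G)$ list the third and fourth row moments after $G$ is applied to the group. For small $\varepsilon$ and large $n$, this map is uniformly within $\eta$ of $\Phi_m$.

By (12), each group has a rotation that gives it exactly the prescribed $x_j$ and $x'_j$. Together these rotations form an orthogonal matrix $\widehat G$ that fixes $\mathbf 1$ and hence commutes with $\Sigma$. Thus $L=\widehat GL_0$ is the required factor.

For (b), take $r=0$ and define the $n\times(n+1)$ matrix
$$E=\Big[\,I-\tfrac1n\big(1-\tfrac1{\sqrt{n+1}}\big)J,\ \ -\tfrac1{\sqrt{n+1}}\mathbf 1\,\Big],$$
which satisfies $EE^\top=I$ and $E\mathbf 1=0$. Since $\|Q\mathbf 1\|_\infty\le2$, the first $n$ columns of $\sqrt{n+1}\,QE$ differ from those of $\sqrt{n+1}\,Q$ by $O(n^{-1/2})$ in each entry, and the last column is bounded. The mixed moments in each group therefore change by $o(1)$, and (12) applies again with $y=y_m$. The columns of $\sqrt{n+1}\,\widehat GQE$ are the required points. ∎
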